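# Generating $k$ Ordered Solution Trees of an Explicit AND/OR Structure in Space Sublinear in $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing algorithms that efficiently generate the solutions of an AND/OR structure in order of cost use memory at least proportional to the number $k$ of solutions generated. We show that this is unnecessary. For an acyclic structure with $m$ edges and additive costs, under tree based semantics, we generate the solutions in exact order with $\tilde O(1)$ worst case delay in $\tilde O(m+m^{1/3}k^{2/3})$ space. The $k$-th solution can also be computed directly in $\tilde O(m+m^{1/3}k^{2/3})$ time. Here $\tilde O$ hides factors polylogarithmic in $m$ and in a given upper limit on $k$.

The algorithm is deterministic and extends to arbitrary monotone cost functions at AND nodes with at most $d$ children, for any constant $d\ge2$. The space is then $\tilde O(m+m^{1/(d+1)}k^{d/(d+1)})$, and the delay is multiplied by the height of the structure. When the functions are accessible only through evaluation, we prove an unconditional lower bound that matches the second term up to polylogarithmic factors. It holds for all algorithms, including randomized ones, that make polylogarithmically many evaluations per solution, already on AND/OR trees of logarithmic height.

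## 1. Introduction

AND/OR structures describe problems that are solved by choosing among alternatives and by combining subproblems. They underlie problem reduction search, parsing, compiled knowledge bases and dynamic programming. The cost of a combination is often a sum. It may also be a maximum, an expectation, or another monotone function of the costs of the parts (Knuth, 1977; Pearl, 1984). When the cost expresses only some of the user's preferences, solutions are requested in order of cost until one passes an external test. The user need not keep the rejected solutions, so the length of such a search can be limited by the memory of the generator alone.

Ghosh, Sharma, Chakrabarti, and Dasgupta (2012) proved that their algorithms ASG and LASG generate every solution of an additive AND/OR tree exactly once, in non-decreasing order of cost. For $k$ solutions of a tree of size $m$ they report $O(mk)$ space for both algorithms and $O(mk)$ time for LASG. Their algorithms are incremental, unlike the bottom-up method of Elliott (2007). For DAGs under tree based semantics they have to unfold the DAG, and they ask how to avoid the resulting growth in space.

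Faster methods are known in neighboring areas. Eppstein (1998) generates paths in logarithmic time each, and Eppstein and Kurz (2017) obtain a similar bound for problems of bounded treewidth. The lazy algorithms of Jiménez and Marzal (2000) and Huang and Chiang (2005) handle tree based semantics without unfolding, the latter for monotone cost functions. Ordered generation has also been developed for graphical models (Flerova, Marinescu, & Dechter, 2016), joins (Tziavelis et al., 2020) and d-DNNF circuits (Amarilli, Bourhis, Capelli, & Monet, 2024). All these methods store $\Omega(k)$ items in the worst case.

Better bounds are classical for a single AND node over two explicit lists. Pairwise sums can be generated in order in space linear in the lists (Schroeppel & Shamir, 1981), and selection in a sorted matrix takes time sublinear in $k$ (Frederickson & Johnson, 1984). We know of no published result of either kind for general AND/OR structures.

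This paper presents an algorithm named *Buffered Solution Generation* (BSG). For explicit acyclic structures under tree based semantics, with monotone costs and AND degree at most a constant $d$, we obtain the following results.

a. BSG generates $k$ solutions in exact order in $\tilde O(m+m^{1/(d+1)}k^{d/(d+1)})$ space. Its delay is $\tilde O(h)$, where $h$ is the height. For sums, maxima and expectations of any degree, the delay is $\tilde O(1)$ and we may take $d=2$ (Theorem 4.2).

b. The $k$-th solution can be computed without generating its predecessors, in time equal to the product of these space and delay bounds (Theorem 4.3).

c. For cost functions accessible only through evaluation, the term $m^{1/(d+1)}k^{d/(d+1)}$ is necessary, up to polylogarithmic factors, for algorithms that make polylogarithmically many evaluations per solution (Theorem 5.1).

BSG builds a small implicit list in which every solution appears not much later than its true rank, and it corrects the order with a small buffer. The list is made by grouping partial solutions into blocks of geometrically growing size. That idea comes from approximate counting (Gopalan et al., 2011; Mihalák, Šrámek, & Widmayer, 2013; Abo-Khamis et al., 2021). Its closest use is in the approximate quantile algorithm of Tziavelis et al. (2023), for sums over a fixed acyclic join. We add a height reduction of near-linear size that is valid for all monotone costs, and an error measure that passes through AND nodes without loss.

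Section 2 fixes the model, and Section 3 reduces the height of the structure. Section 4 describes the algorithms and compares them with earlier ones. Section 5 gives the lower bound, and Section 6 concludes. The proofs are in the appendices.

## 2. Definitions

Let $G$ be an AND/OR DAG with root $v_R$, with $m\ge2$ edges and with height $h$. Every node is reachable from $v_R$, and parallel edges are allowed. Each AND node has between $1$ and $d$ ordered children, where $d\ge2$ is a constant. OR nodes may have any degree.

**Definition 2.a [Solution Tree]** A terminal node has one solution. A solution of an OR node is an outgoing edge together with a solution of the corresponding child. A solution of an AND node is a tuple of solutions, one for each child. We write $Sol(v)$ for the set of solutions of $v$, and $Sol(G)=Sol(v_R)$. □

This is the *tree based semantics* of Ghosh et al. (2012). It agrees with their default semantics whenever no OR node can be reached through two different edges of one AND node. In particular the two agree on trees.

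**Definition 2.b [Cost of a Solution]** Costs belong to a totally ordered set. Each terminal has a cost, and an OR node passes on the cost of the chosen solution. An AND node $v$ has a function $f_v$, non-decreasing in every argument, and
$$C(S_1,\dots,S_r)=f_v\big(C(S_1),\dots,C(S_r)\big).$$
A cost occupies unit space. A comparison, or an evaluation of $f_v$, takes unit time. □

Our algorithms evaluate $f_v$ only at costs of solutions of the children of $v$, so it need not be defined elsewhere.

**Definition 2.c [Standard Costs]** The costs are *standard* if they are real numbers with unit time arithmetic and every $f_v$ is given explicitly as a constant plus a maximum, a minimum, or a weighted sum with non-negative coefficients. We put $\tau=1$ for standard costs and $\tau=h$ otherwise. □

Additive node and edge costs are standard, since the cost of an OR edge can be placed on an AND node with one child. A standard AND node of any degree can be replaced by binary ones, with linear growth in size. Thus $d=2$ suffices for standard costs.

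The algorithms receive an integer $b\ge\max(2,\log_2m)$ such that at most $2^b$ solutions will ever be requested. For instance, $b$ can be the word length when the number of requests fits in a word. **The notation $\tilde O$ hides a factor $b^{O(1)}$, whose exponent depends only on $d$.**

**Definition 2.d [Faithful Subset]** A subset $F$ of a set $F'$ of solutions is *faithful* if, for every $S\in F'\setminus F$, at least $2^b$ members of $F$ have cost at most $C(S)$. A DAG *represents* $F$ if its solutions correspond to the members of $F$ by a cost preserving bijection. □

For $k\le2^b$, any $k$ cheapest members of a faithful subset are $k$ cheapest members of the whole set. A faithful subset with fewer than $2^b$ members is the whole set.

### 2.1 Example

Let the root be an AND node with two OR children, whose terminals cost $0,2,5$ and $0,1,4$. With addition at the root, the ordered costs are $0,1,2,3,4,5,6,6,9$. With the maximum they are $0,1,2,2,4,4,5,5,5$. If both edges of the root lead to the first OR node, there are still nine solutions, because the two occurrences of that node choose independently.

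## 3. Reducing the Height of an AND/OR DAG

The grouping in Section 4 introduces a small error at each level of the structure. We therefore begin by replacing $G$ with a shallow DAG.

**Theorem 3.1** *In $\tilde O(m)$ time and space one can construct an AND/OR DAG $H$ that represents a faithful subset of $Sol(G)$ and has the following properties.*

a. *$H$ has $\tilde O(m)$ edges and height $O(b^2)$. Its OR nodes are binary, and its AND nodes have at most $d$ children.*

b. *Every function of $H$ is non-decreasing and can be evaluated in $\tilde O(\tau)$ time.*

c. *Every solution of $H$ has $O(b^3)$ nodes. It can be expanded into the corresponding solution $S$ of $G$ in $\tilde O(|S|)$ time, where $|S|$ is the number of nodes of $S$.*

A solution of $H$, with the cost recorded at each node, is called a *signature*. As in ASG, solutions are reported in compact form, although our signatures differ from the swap sequences used there. The construction has three steps, which are justified in Appendix A.

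### 3.1 Bounding the Number of Independent Deviations

Working bottom-up, select at every OR node a *preferred* edge to a child of least optimal cost. By monotonicity, the solution $opt(v)$ that uses only preferred edges is optimal at $v$.

**Definition 3.e [Width]** A *deviation* of a solution tree is an occurrence of a non-preferred OR edge. The *width* of the solution is the number of its *lowest* deviations, that is, those with no deviation below them. □

We retain the solutions of width at most $b$. For $1\le\ell\le b$, create an OR node $(v,\ell)$ for the solutions of $v$ that have width $\ell$.

a. If $v$ is a terminal, then $(v,\ell)$ has no solutions.

b. If $v$ is an OR node, then $(v,\ell)$ has a child $(u,\ell)$ for each edge from $v$ to $u$. For each non-preferred edge, $(v,1)$ also has a terminal child, which stands for that edge followed by $opt(u)$.

c. If $v$ is an AND node with children $v_1,\dots,v_r$, then $(v,\ell)$ has an AND child for each decomposition $\ell=\ell_1+\dots+\ell_r$ into non-negative integers. Its children are the nodes $(v_i,\ell_i)$ with $\ell_i>0$. Its function is $f_v$, with each remaining argument fixed at $C(opt(v_i))$.

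A new OR root leads to all nodes $(v_R,\ell)$ and to a terminal for $opt(v_R)$. Delete the nodes without solutions. Replace the OR nodes by balanced binary trees, and treat an OR node with one child as an AND node with the identity function. Call the result $G_1$. This step is analogous to splitting an arithmetic circuit by degree, as in depth reduction (Valiant, Skyum, Berkowitz, & Rackoff, 1983).

### 3.2 Layering

For each node $v$ of $G_1$ and each $0\le j\le b$, define a set $T_j(v)\subseteq Sol(v)$ and a threshold $\lambda_j(v)$. Thresholds may take a new value $\infty$, larger than every cost. The set $T_0(v)$ consists of one optimal solution, and $\lambda_0(v)$ is its cost. For $j\ge1$ the rules are as follows.

a. At a terminal, $T_j(v)=Sol(v)$ and $\lambda_j(v)=\infty$.

b. At an AND node, let $g_i$ be $f_v$ with all arguments except the $i$-th fixed at their optimal costs, and put $g_i(\infty)=\infty$. Then
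$$T_j(v)=\prod_iT_j(v_i),\qquad \lambda_j(v)=\min_i g_i(\lambda_j(v_i)).$$

c. At an OR node, name the children $x,y$ so that $\lambda_{j-1}(x)\le\lambda_{j-1}(y)$. Then
$$T_j(v)=T_j(x)\sqcup T_{j-1}(y),\qquad \lambda_j(v)=\min\{\lambda_j(x),\lambda_{j-1}(y)\}.$$

The last rule is modeled on the recurrence for Strahler numbers (see Esparza, Luttenberger, & Schlund, 2014). The rules define a DAG $G_2$ with one node for each set $T_j(v)$. The sets $T_0(v)$ are treated as terminals, and the root is the set $T_b$ at the root of $G_1$.

**Definition 3.f [Heavy Edge]** An edge of $G_2$ is *heavy* if it is the edge to $T_j(x)$ in rule (c), or the only edge of an AND node. All other edges are *light*. A node without an outgoing heavy edge is an *end node*. □

### 3.3 Shortening the Heavy Paths

We shorten heavy paths by pointer doubling, composing unary functions as in tree contraction (Miller & Reif, 1985). If a heavy path $\pi$ ends at $t$ and $X\subseteq Sol(t)$, let $\pi[X]$ be the set of solutions obtained by attaching a member of $X$ below $\pi$. It is represented by one unary AND node, whose function is the composition of the functions along $\pi$.

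For each node $u$ that is not an end node, maintain a heavy path $\pi(u)$ from $u$ to a node $t(u)$, and a set $\beta(u)$, such that
$$Sol(u)=\beta(u)\sqcup\pi(u)[Sol(t(u))].\tag{1}$$
Initially $\pi(u)$ is the heavy edge of $u$. The set $\beta(u)$ initially consists of the solutions through the light edge of $u$, and is empty if there is none. In one round, every $u$ for which $t=t(u)$ is not an end node performs, simultaneously,
$$\beta(u)\leftarrow\beta(u)\sqcup\pi(u)[\beta(t)],\qquad \pi(u)\leftarrow\pi(u)\pi(t),\qquad t(u)\leftarrow t(t).$$
Each new set $\beta(u)$ is represented by at most two new nodes, and empty sets are omitted. When every $t(u)$ is an end node, redefine each $u$ by the right side of (1). The part reachable from the root is $H$.

## 4. Generating Ordered Solutions in Sublinear Space

ASG keeps in a list **Open** the unreported successors of all the solutions reported so far. BSG also uses **Open**, but fills it from a source that is already nearly sorted. Most solutions that have entered **Open** have therefore also left it. In this section all nodes and solutions belong to $H$, whose height is at most $D=O(b^2)$, with $D\ge1$.

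**Definition 4.g [Order and Rank]** Order $Sol(v)$ by cost and resolve ties recursively. At an OR node, compare first the chosen edges, in a fixed order, and then the solutions below them. At an AND node, compare the components lexicographically. Denote this strict total order by $\prec$, and the position of $S$ in it by $rk(S)\ge1$. □

**Property 4.1** *Replacing a component of a solution by a $\prec$-earlier solution of the same child gives a $\prec$-earlier solution.*

Indeed, the cost does not increase, and a tie is resolved in favor of the new solution. Two signatures can be compared in $O(b^3)$ time.

### 4.1 A Nearly Ordered List

Fix an integer $1\le K\le2^b$ and a tolerance $0<\xi\le1$. Put $\varepsilon=\xi/(3Db)$.

**Definition 4.h [Summary]** A *summary* of $v$ is a sequence of disjoint non-empty *blocks* $B_1,\dots,B_q\subseteq Sol(v)$, sorted by their $\prec$-first members $first(B_i)$. We write $P_i=|B_1|+\dots+|B_i|$ and $P_0=0$. □

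A terminal has one block. The other summaries are computed bottom-up.

---

**Procedure** Summarize($v$)

1. Form the *candidates*. At an OR node these are the blocks of its two children. At an AND node they are all products of one block from each child.
2. Sort the candidates by their first members.
3. Merge consecutive candidates greedily. A new block takes the next candidate. It then takes further candidates as long as its size stays at most $\varepsilon P$, where $P$ is the total size of the earlier blocks.
4. Discard every block $B_i$ with $P_i>2K$.

---

Blocks and candidates are never listed explicitly. Each stores its size, its first member and pointers to its constituents. By Property 4.1, the first member of a product is the tuple of the first members of its factors.

List a block candidate by candidate, and list a product in the lexicographic order of the lists of its factors. Let $\Lambda$ be the concatenation of the lists of the root's blocks.

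**Theorem 4.1** *The summaries can be built in $\tilde O(\tau m/\xi^d)$ time and $\tilde O(m/\xi^d)$ space. The list $\Lambda$ has no repetitions, and any entry can be computed from its position in $\tilde O(\tau)$ time. For $k\le K$, the solution of rank $k$, if it exists, lies in a root block $B_i$ with $P_i\le(1+\xi)k$. In particular, its position in $\Lambda$ is at most $(1+\xi)k$.*

For constant $\xi$ these bounds are near-linear in $m$, and they depend on $K$ only through $b$.

### 4.2 BSG Algorithm

Define
$$M(k)=m+m^{1/(d+1)}k^{d/(d+1)}.$$
Let $\xi_K$ be the largest power of two not exceeding $\min\{1,(m/K)^{1/(d+1)}\}$. Both $m/\xi_K^d$ and $\xi_KK$ are $O(M(K))$.

---

**Algorithm 1:** BSG($K$)

1. Build the summaries with parameters $K$ and $\xi=\xi_K$. Create an empty binary heap **Open**, ordered by $\prec$.
2. **for** $k=1,\dots,K$ **do**
   - Insert into **Open** the unread entries of $\Lambda$ whose positions are at most $(1+\xi)k$.
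   - If **Open** is empty, stop. Otherwise remove its first member and report it.

---

There is no **Closed** list and no test for duplicates. When the number of requests is unknown, we double $K$ and prepare the next run in the background, as in global rebuilding (Overmars, 1983). All runs produce the same order $\prec$, so a new run skips the solutions already reported by counting them.

#### 4.2.1 Working of BSG

Suppose $\xi=1/2$ and the first entries of $\Lambda$ have ranks $1,3,2,7,5,4,6$. Table 1 shows the first five iterations.

| $k$ | Ranks inserted | Rank reported | **Open** afterwards |
|---|---|---|---|
| 1 | 1 | 1 | empty |
| 2 | 3, 2 | 2 | 3 |
| 3 | 7 | 3 | 7 |
| 4 | 5, 4 | 4 | 5, 7 |
| 5 | 6 | 5 | 6, 7 |

Table 1: Working of BSG

### 4.3 Computing the $k$-th Solution Directly

Build the summaries with $K=k$ and $\xi=\xi_k$. Let $X$ be the union of the root blocks with $P_i\le(1+\xi)k$. This set contains the first $k$ solutions and at most $\xi k$ others. The desired solution is therefore the $(|X|-k+1)$-th member of $X$ counted from the *last*. The blocks and candidates themselves form an AND/OR DAG for $X$, and we run BSG on that DAG with the order reversed.

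### 4.4 Complexity Analysis and Comparison

The following theorems, together with Theorem 4.1, are proved in Appendix B. Both assume the model of Section 2, and both algorithms are deterministic.

**Theorem 4.2** *After $\tilde O(\tau m)$ preprocessing, BSG with doubling reports distinct solutions of $G$, as signatures, in non-decreasing order of cost, with worst case delay $\tilde O(\tau)$. It can continue until $2^b$ solutions, or all solutions, have been reported. The first $k$ reported solutions are $k$ cheapest ones, and the space used up to that point is $\tilde O(M(k))$.*

**Theorem 4.3** *Given $k\le2^b$, one can compute the $k$-th solution of this sequence, or determine that it does not exist, in $\tilde O(\tau M(k))$ time and $\tilde O(M(k))$ space.*

| Method | Setting | Time for $k$ solutions | Space |
|---|---|---|---|
| Elliott (2007) | sums | $O(mk\log k)$ | $O(mk)$ |
| LASG, as reported | sums, trees | $O(mk)$ | $O(mk)$ |
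| Eppstein (1998) | sums, paths in a DAG | $O(m+k\log k)$ | $O(m+k)$ |
| Huang and Chiang (2005) | monotone costs | $O(m+sk\log k)$ | $O(m+sk)$ |
| BSG | standard costs | $\tilde O(m+k)$ | $\tilde O(m+m^{1/3}k^{2/3})$ |
| BSG | monotone costs | $\tilde O(h(m+k))$ | $\tilde O(M(k))$ |

Table 2: Ordered generation, where $s$ is the largest size of a solution tree

The space saving is a factor $(k/m)^{1/(d+1)}$, up to powers of $b$. It begins as soon as $k$ exceeds $m$ by a fixed power of $b$. These powers are large and have not been optimized, so the earlier methods remain preferable for small $k$.

## 5. A Lower Bound on Space

Consider algorithms that know the structure but learn about its functions only by evaluating them. They write explicit solutions to a write-only output. We count only the evaluations and the bits of working memory, and place no other restriction on the computation.

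**Theorem 5.1** *Let $d\ge2$ and $c=1/(256(d+1))$. For every integer $t\ge1$ and every power of two $N\ge2$, there is an AND/OR tree with AND degree at most $d$, height $O(\log N)$, $m=\Theta(t\log N)$ edges and $k=\Theta(tN^{d+1})$ solutions, for which the following holds.*

*Let $1\le\Delta\le cN^{d-1}$. Suppose that, for every choice of non-decreasing functions with integer values of $O(\log N)$ bits, a randomized algorithm makes at most $\Delta k$ evaluations and, with probability at least $2/3$, writes all $k$ solutions in non-decreasing order of cost. Then it uses at least*
$$\frac{c\,tN^d}{\Delta}=\Omega\!\left(\frac{t^{1/(d+1)}k^{d/(d+1)}}{\Delta}\right)$$
*bits of memory.*

On these trees BSG, with $b=O(\log k)$, makes polylogarithmically many evaluations per solution and uses $\tilde O(m^{1/(d+1)}k^{d/(d+1)})$ bits. Among algorithms with such an evaluation bound its space is therefore optimal up to polylogarithmic factors, whenever $k/m$ exceeds a suitable power of $\log k$.

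The proof, in Appendix C, uses the method of Borodin and Cook (1982). The ordered output scans the inverses of $tN$ random permutations at once, each on $N^{d-1}$ points. An algorithm that cannot remember these permutations has to search them repeatedly.

## 6. Conclusion

Under tree based semantics, the solutions of an explicit acyclic AND/OR structure can be generated in exact order in space sublinear in their number. This holds for all monotone cost functions of bounded degree $d$. For functions accessible only through evaluation, the exponent $d/(d+1)$ is optimal in the sense of Theorem 5.1.

The lower bound does not apply to additive costs, where special instances admit less space (Schroeppel & Shamir, 1981). The upper bounds cover the default semantics of Ghosh et al. (2012) only where it agrees with tree based semantics. Our results are asymptotic, and we have not evaluated BSG experimentally.

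## Appendix A. Proof of Correctness of the Height Reduction

**Lemma A.1** *If $F$ is faithful in $F'$ and $F'$ is faithful in $F''$, then $F$ is faithful in $F''$.*

Proof: **[Lemma A.1]** Let $S\in F''\setminus F$. If $S\in F'$, the first hypothesis applies. Otherwise $2^b$ members of $F'$ cost at most $C(S)$. Either all of them belong to $F$, or the first hypothesis applies to one that does not. □

**Lemma A.2** *$G_1$ represents a faithful subset of $Sol(G)$. It has $\tilde O(m)$ edges and height $\tilde O(h)$. Each of its solutions has at most $b$ terminals, and each directed path contains fewer than $b$ AND nodes with two or more children.*

Proof: **[Lemma A.2]** The only solution of $v$ with width zero is $opt(v)$. Widths add at an AND node. An OR edge preserves the width, except that a non-preferred edge changes width zero to one. Hence $(v,\ell)$ represents exactly the solutions of width $\ell$, and by induction each of its solutions has $\ell$ terminals.

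The index $\ell$ never increases along a path, and it drops at every AND node with two or more children. Each AND node of $G$ gives at most $(b+1)^d$ decompositions. Each balanced OR tree has height $O(b)$. These facts give the stated bounds.

Now let $S$ have width greater than $b$, and choose $b$ of its lowest deviations. For a subset $I$ of them, form $S_I$ by replacing each maximal subtree of $S$ that contains no member of $I$ with the solution $opt$ of its root. By monotonicity, $C(S_I)\le C(S)$. Every deviation of $S_I$ belongs to $I$ or lies above a member of $I$, so its lowest deviations are exactly $I$. Thus the $2^b$ solutions $S_I$ are distinct and have width at most $b$. □

**Lemma A.3** *For every node $v$ of $G_1$ and every $0\le j\le b$:*

a. *$T_j(v)$ contains every solution of $v$ of cost less than $\lambda_j(v)$.*

b. *If $\lambda_j(v)\ne\infty$, then $T_j(v)$ contains at least $2^j$ solutions of cost at most $\lambda_j(v)$.*

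Proof: **[Lemma A.3]** We use induction on $j$, and on the height of $v$ for fixed $j$. The claims are immediate for $j=0$ and for terminals. Together they imply that $T_j(v)$ contains an optimal solution: use (a) if the optimal cost is less than $\lambda_j(v)$, and (b) otherwise.

*AND node.* A solution outside $T_j(v)$ has some component outside $T_j(v_i)$. That component costs at least $\lambda_j(v_i)$, so the solution costs at least $g_i(\lambda_j(v_i))\ge\lambda_j(v)$. This proves (a). For (b), take an index $i$ that attains the minimum. Combine the $2^j$ solutions supplied by (b) at $v_i$ with a fixed optimal member of each other factor.

*OR node.* Claim (a) follows from (a) for $T_j(x)$ and $T_{j-1}(y)$. If $\lambda_j(v)=\lambda_j(x)$, claim (b) is inherited from $T_j(x)$. Otherwise
$$\lambda_{j-1}(x)\le\lambda_{j-1}(y)=\lambda_j(v)<\lambda_j(x).$$
Then $x$ has $2^{j-1}$ solutions of cost at most $\lambda_{j-1}(x)$, and by (a) they belong to $T_j(x)$. The set $T_{j-1}(y)$ supplies another $2^{j-1}$. □

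Proof: **[Theorem 3.1]** By Lemma A.3 with $j=b$, and by Lemmas A.1 and A.2, $G_2$ represents a faithful subset of $Sol(G)$. It has $\tilde O(m)$ edges and is built in $\tilde O(m)$ time. Every finite threshold is, by induction, the cost of a solution of its node, so functions are evaluated only at such costs.

Substituting identity (1) for $t(u)$ into identity (1) for $u$ shows that each round preserves (1). Thus $H$ represents the same set as $G_2$. After $i$ rounds, $\pi(u)$ has $2^i$ edges or reaches an end node. So $O(b)$ rounds suffice, and $H$ has $\tilde O(m)$ edges.

A light edge of $G_2$ either lowers $j$ or leaves an AND node with two or more children. Hence a path of $G_2$ has at most $2b$ light edges. A path of $H$ starting at a node $u$ of $G_2$ reaches, within $O(b)$ steps, either a terminal or a node of $G_2$ that lies one light edge further from $u$. Therefore $H$ is acyclic and has height $O(b^2)$.

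Store each concatenated path as two pointers to its halves. Its function is a composition of non-decreasing functions along a path of $G_1$, and can be evaluated in $\tilde O(h)$ time. For standard costs, every unary function involved has the form
$$z\mapsto\min\{U,\max\{L,az+a'\}\},\qquad a\ge0,\quad -\infty\le L\le U\le\infty.$$
This class is closed under composition, and the four parameters of a composition are found in constant time. Storing them makes each evaluation take constant time.

Layering and doubling do not increase the number of terminals in a solution. So a solution of $H$ has at most $b$ terminals and $O(b^3)$ nodes. To expand it, unfold the stored paths and replace terminals by the optimal solutions for which they stand. Each node of the resulting solution of $G$ accounts for $\tilde O(1)$ steps. □

## Appendix B. Proof of Correctness of BSG

For $\eta\ge0$ define
$$\varphi_\eta(n)=\sum_{i=1}^n i^\eta,\qquad\varphi_\eta(0)=0.$$
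This function is non-decreasing in $n$ and in $\eta$, and $\varphi_\eta(n)+\varphi_\eta(n')\le\varphi_\eta(n+n')$.

**Definition B.i [Accurate and Fine Summaries]** A summary is *$\eta$-accurate* if $P_i\le\varphi_\eta(rk(first(B_i)))$ for all $i$. It is *fine* if $|B_i|\le\max\{1,\varepsilon P_{i-1}\}$ for all $i$. Ranks always refer to the whole set $Sol(v)$. □

**Lemma B.1** *If the summaries of the children of $v$ are fine and $\eta$-accurate, then the sorted candidates form a fine and $\eta$-accurate summary of $v$.*

Proof: **[Lemma B.1]** The candidates are disjoint and non-empty. Fix one of them, let $S$ be its first member, and let $P$ be the total size of the candidates up to and including it.

*OR node.* These candidates consist of an initial segment from each child's summary. Let $n$ and $n'$ be the ranks, in the children, of the first members of the last blocks of the two segments. Use zero for an empty segment. Then $rk(S)\ge n+n'$, and
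$$P\le\varphi_\eta(n)+\varphi_\eta(n')\le\varphi_\eta(rk(S)).$$
Fineness is inherited, since interleaving only increases the total size that precedes a block.

*AND node with $r$ children.* Identify a solution with the vector $y=(y_1,\dots,y_r)$ of the ranks of its components. Let $Y$ be the set of vectors of the solutions $\preceq S$. By Property 4.1, $Y$ is closed under lowering coordinates, and the solution with vector $y$ has rank at least $y_1\cdots y_r$. Hence
$$\sum_{y\in Y}(y_1\cdots y_r)^\eta\le\varphi_\eta(rk(S)).\tag{2}$$
The left side is the volume of the union $U\subset\mathbb R^r$ of the disjoint boxes
$$\prod_{a=1}^r\big(\varphi_\eta(y_a-1),\varphi_\eta(y_a)\big],\qquad y\in Y.$$

Use a superscript $a$ for the summary of the $a$-th child. To the candidate $B^1_{i_1}\times\dots\times B^r_{i_r}$ assign the box $\prod_a(P^a_{i_a-1},P^a_{i_a}]$. These boxes are disjoint, and their volumes are the sizes of the candidates. If a candidate is counted in $P$, its first member has a vector $y\in Y$. Accuracy at the children places its box inside $\prod_a(0,\varphi_\eta(y_a)]$, which is contained in $U$. So $P$ is at most the volume of $U$, and (2) proves accuracy.

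If a candidate has more than one member, some factor satisfies $1<|B^a_{i_a}|\le\varepsilon P^a_{i_a-1}$. The candidates obtained by lowering only $i_a$ all precede it. Their total size is at least $1/\varepsilon$ times its size, which proves fineness. □

**Lemma B.2** *Step 3 of Summarize turns a fine, $\eta$-accurate summary into a fine, $(\eta+3\varepsilon)$-accurate summary. After Step 4 there are $O(b/\varepsilon)$ blocks.*

Proof: **[Lemma B.2]** A block made of one candidate inherits both inequalities. Consider a block $B_i$ made of several candidates. By construction $|B_i|\le\varepsilon P_{i-1}$. In particular there is an earlier block, so $n=rk(first(B_i))\ge2$. Accuracy at the first candidate of $B_i$ gives $P_{i-1}\le\varphi_\eta(n)$, and hence $P_i\le(1+\varepsilon)\varphi_\eta(n)$. Since $2^{3\varepsilon}\ge1+2\varepsilon$ and $\varphi_\eta(n)\ge2$,
$$\varphi_{\eta+3\varepsilon}(n)\ge1+2^{3\varepsilon}\big(\varphi_\eta(n)-1\big)\ge(1+\varepsilon)\varphi_\eta(n)\ge P_i.$$

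The greedy rule gives $|B_i|+|B_{i+1}|>\varepsilon P_{i-1}$, that is, $P_{i+1}>(1+\varepsilon)P_{i-1}$. The retained blocks satisfy $1\le P_i\le2^{b+1}$, so there are $O(b/\varepsilon)$ of them. □

Proof: **[Theorem 4.1]** By Lemmas B.1 and B.2, the summary of a node of height $j$ is fine and $3\varepsilon j$-accurate. This holds both before and after Step 4. Since $3\varepsilon j\le\xi/b$, any block with $n=rk(first(B_i))\le K$ satisfies
$$P_i\le n^{1+\xi/b}\le2^\xi n\le(1+\xi)n.\tag{3}$$

We show by induction that every solution $S$ of rank at most $K$, at any node, belongs to a retained block. By Property 4.1 its components have rank at most $K$. They lie in retained blocks, so $S$ lies in a candidate, and then in a block $B_i$ formed in Step 3. As $first(B_i)\preceq S$, inequality (3) gives $P_i\le(1+\xi)rk(S)\le2K$. The block is therefore retained. At the root, this is the asserted bound on positions. There are no repetitions, because blocks and candidates are disjoint.

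Each node has $O((b/\varepsilon)^d)=\tilde O(\xi^{-d})$ candidates. Computing the first member of a candidate takes $\tilde O(\tau)$ time, and storing it takes $\tilde O(1)$ space. Sizes and counts have $O(b)$ bits, since each child retains at most $2K$ solutions. Sorting and merging thus respect the stated bounds.

Store prefix sums of sizes for the root's blocks and for the candidates within each block. Given a position, find the block and the candidate by binary search. In a product, obtain the positions in the factors by integer division, and recurse. This visits each of the $O(b^3)$ nodes of the signature once and takes $\tilde O(\tau)$ time. □

**Lemma B.3** *Iteration $k$ of Algorithm 1 reports the solution of rank $k$, or stops if there is none. It takes $\tilde O(\tau)$ time, and **Open** holds at most $\xi k+1$ signatures during it.*

Proof: **[Lemma B.3]** Suppose that the earlier iterations reported the ranks $1,\dots,k-1$. Since $\Lambda$ has no repetitions, every member of **Open** has rank at least $k$. If a solution of rank $k$ exists, it has been inserted by Theorem 4.1, and it is removed now. Otherwise **Open** is empty.

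At most $(1+\xi)k$ entries have been inserted, and $k-1$ were removed earlier. Since $\xi\le1$, an iteration reads at most two entries and performs at most three heap operations. □

Proof: **[Theorem 4.2]** By Theorem 4.1 and Lemma B.3, BSG($K$) needs $\tilde O(\tau M(K))$ time for Step 1 and $\tilde O(M(K))$ space in total.

During preprocessing, construct $H$ and perform Step 1 of BSG($2^{p_0}$), where $p_0=\lceil\log_2m\rceil\le b$. This takes $\tilde O(\tau m)$ time. That run serves the first $2^{p_0}$ requests.

For $p_0\le p<b$, while BSG($2^p$) serves the requests $2^{p-1}+1,\dots,2^p$, start BSG($2^{p+1}$) and execute its first $2^p$ iterations without output. As $m\le2^p$, this takes $\tilde O(\tau2^p)$ time, which we spread evenly over those $2^{p-1}$ requests. The new run then takes over, and the memory of the old one is reused.

All runs share $H$ and $\prec$, so request $k$ receives the solution of rank $k$. At that time at most two runs exist, each with $K=O(m+k)$. They use $\tilde O(M(k))$ space. Finally, faithfulness transfers the claims about the order from $H$ to $G$. □

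Proof: **[Theorem 4.3]** By Theorem 4.1, the set $X$ of Section 4.3 contains every solution of rank at most $k$. If $|X|<k$, there is no $k$-th solution. Otherwise that solution has position $k'=|X|-k+1\le\xi k+1$ in the reversed order of $X$.

Build a DAG $H'$ as follows. The block of a terminal is a terminal. Every other block is an OR node over its candidates. Every candidate is an AND node over the blocks from which it was formed, which is a single block for a candidate at an OR node of $H$. The root is an OR node over the blocks in $X$. Then the solutions of $H'$ correspond to the members of $X$. It has $m'=\tilde O(M(k))$ edges, height $O(b^2)$ and AND degree at most $d$.

Let the cost of a solution of $H'$ be its signature in $H$. Order the signatures of each node of $H$ by the reverse of $\prec$, and order signatures of different nodes by a fixed order of the nodes. The function at a candidate assembles a signature from its components. It is non-decreasing by Property 4.1. Each cost occupies $\tilde O(1)$ space, and each comparison or evaluation takes $\tilde O(\tau)$ time.

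Apply Theorem 4.2 to $H'$, with a parameter $b'=O(b)$ such that $2^{b'}\ge\max\{m',k'\}$, and request $k'$ solutions. The height of $H'$ is $\tilde O(1)$, so this takes $\tilde O(\tau(m'+k'))$ time and $\tilde O(m'+k')$ space. Both $m'$ and $k'$ are $\tilde O(M(k))$. □

## Appendix C. Proof of the Lower Bound

**The tree.** Write $[N]=\{0,\dots,N-1\}$. Put $n=N^{d-1}$ and $R=tN$, and let $L$ be the least power of two with $L\ge(d+1)N$. A sum of binary choices between $0$ and $2^i$ gives a subtree of size $O(\log N)$ with exactly one solution of each cost in $[N]$. The same construction works for $[L]$.

The root is an OR node that chooses a branch $a\in[t]$. Each branch has subtrees of this kind which choose
$$x=(x_1,\dots,x_{d-1})\in[N]^{d-1},\qquad x_d\in[L],\qquad z\in[N],$$
the last with its costs multiplied by $n$. An AND node with $d$ children computes $f_a(x_1,\dots,x_d)$, and a binary AND node adds $nz$. The number of solutions is
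$$k=tN^dL<2(d+1)NnR.\tag{4}$$

**The functions.** For each $a$ and each possible sum $s$, choose an independent, uniformly random bijection $\pi_{a,s}:[N]^{d-1}\to[n]$. Define
$$f_a(x_1,\dots,x_d)=ns+\pi_{a,s}(x),\qquad s=x_1+\dots+x_d.$$
Increasing an argument increases $s$, so $f_a$ is increasing. It extends to a non-decreasing function of real arguments by rounding down and clamping. Each evaluation reveals one value of one bijection.

**Windows.** Let $u$ be the largest power of two with $u\le n/(64(d+1)\Delta)$. The assumptions on $\Delta$ give
$$4\le u\le n/16,\qquad u>2cn/\Delta.\tag{5}$$
Partition $[n]$ into intervals of length $u$. For such an interval $W$ and an integer $\sigma$ with $dN\le\sigma<(d+1)N$, the *window* $(\sigma,W)$ is the set of solutions with costs in $n\sigma+W$. There are $Nn/u$ windows, and they are disjoint.

The window involves the $R$ distinct bijections $\pi_{a,\sigma-z}$, for $a\in[t]$ and $z\in[N]$. Call a triple $(a,z,x)$ *marked* if $\pi_{a,\sigma-z}(x)\in W$. For every triple, the value $x_d=\sigma-z-x_1-\dots-x_{d-1}$ lies in $[L]$. Hence the solutions of the window correspond exactly to the $Ru$ marked triples.

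In a correct output the window is contiguous. It is preceded by the solutions with $z+x_1+\dots+x_d<\sigma$ and by $R\cdot\min W$ others. Its starting position therefore does not depend on the bijections.

**Lemma C.1** *Fix a window. A deterministic procedure that makes at most $Rn/16$ evaluations outputs exactly the solutions of that window with probability at most $2^{-Ru}$.*

Proof: **[Lemma C.1]** Fix the bijections that the window does not involve. Stop the procedure after $Ru$ outputs, and let it also evaluate the solutions that it has output. By (5) it now makes at most $Q=Rn/8$ evaluations, and success implies that it has queried every marked triple. We may assume that it never repeats a query.

For each pair $(a,z)$, the marked points form a uniformly random $u$-subset of an $n$-set, and these subsets are independent. Given the subsets and the earlier answers, the value at a new point is uniform among the values not yet revealed for its bijection. These are taken from $W$ if the point is marked, and from $[n]\setminus W$ otherwise. So the procedure can be simulated by a randomized one that learns only whether each queried triple is marked.

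Fix the random choices of the simulation. If it finds all marked triples, they are determined by the positions of the $Ru$ positive answers among its at most $Q$ queries. The probability of success is thus at most
$$\frac{\binom{Q}{Ru}}{\binom nu^R}\le\frac{(eQ/(Ru))^{Ru}}{(n/u)^{Ru}}=\left(\frac e8\right)^{Ru}\le2^{-Ru}.\qquad\square$$

Proof: **[Theorem 5.1]** Suppose the algorithm has at most $2^w$ memory states, where $w\le Ru-3$. We may assume that it uses a fresh sequence of random bits after each output. By averaging, fix all these sequences so that it is correct with probability at least $2/3$ over the random bijections.

Call a window *easy* for an input if there is a memory state from which the algorithm, started at the output position of that window, writes the whole window using at most $Rn/16$ evaluations. Each state defines a procedure as in Lemma C.1. A union bound shows that a given window is easy with probability at most $2^{w-Ru}\le1/8$. By Markov's inequality, more than half of the windows are easy with probability at most $1/4$.

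Hence there is an input on which the algorithm is correct and at least half of the windows are not easy. For each such window, the algorithm makes more than $Rn/16$ evaluations between the output that precedes the window and the window's last output. These periods are disjoint. By (4) and the choice of $u$, the total number of evaluations exceeds
$$\frac{Nn}{2u}\cdot\frac{Rn}{16}>\frac{kn}{64(d+1)u}\ge\Delta k,$$
a contradiction. Therefore $w>Ru-3$. Since $Ru\ge8$, inequality (5) gives
$$w>\frac{Ru}{2}>\frac{cRn}{\Delta}=\frac{c\,tN^d}{\Delta}.\qquad\square$$

## References

Abo-Khamis, M., Im, S., Moseley, B., Pruhs, K., & Samadian, A. (2021). Approximate aggregate queries under additive inequalities. In *APoCS*.

Amarilli, A., Bourhis, P., Capelli, F., & Monet, M. (2024). Ranked enumeration for MSO on trees via knowledge compilation. In *ICDT*. arXiv:2310.00731.

Borodin, A., & Cook, S. (1982). A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing, 11*.

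Elliott, P. (2007). *Extracting the K best solutions from a valued And-Or acyclic graph*. Master's thesis, MIT.

Eppstein, D. (1998). Finding the k shortest paths. *SIAM Journal on Computing, 28*, 652–673.

Eppstein, D., & Kurz, D. (2017). K-best solutions of MSO problems on tree-decomposable graphs. In *IPEC*. arXiv:1703.02784.

Esparza, J., Luttenberger, M., & Schlund, M. (2014). A brief history of Strahler numbers. In *LATA*.

Flerova, N., Marinescu, R., & Dechter, R. (2016). Searching for the M best solutions in graphical models. *JAIR, 55*, 889–952.

Frederickson, G. N., & Johnson, D. B. (1984). Generalized selection and ranking: Sorted matrices. *SIAM Journal on Computing, 13*.

Ghosh, P., Sharma, A., Chakrabarti, P. P., & Dasgupta, P. (2012). Algorithms for generating ordered solutions for explicit AND/OR structures. *JAIR, 44*, 275–333.

Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S., & Vigoda, E. (2011). An FPTAS for #Knapsack and related counting problems. In *FOCS*.

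Huang, L., & Chiang, D. (2005). Better k-best parsing. In *IWPT*.

Jiménez, V. M., & Marzal, A. (2000). Computation of the N best parse trees for weighted and stochastic context-free grammars. In *SSPR/SPR*.

Knuth, D. E. (1977). A generalization of Dijkstra's algorithm. *Information Processing Letters, 6*.

Mihalák, M., Šrámek, R., & Widmayer, P. (2013). Counting approximately-shortest paths in directed acyclic graphs. arXiv:1304.6707.

Miller, G. L., & Reif, J. H. (1985). Parallel tree contraction and its application. In *FOCS*.

Overmars, M. H. (1983). *The Design of Dynamic Data Structures*. Springer.

Pearl, J. (1984). *Heuristics*. Addison-Wesley.

Schroeppel, R., & Shamir, A. (1981). A $T=O(2^{n/2})$, $S=O(2^{n/4})$ algorithm for certain NP-complete problems. *SIAM Journal on Computing, 10*.

Tziavelis, N., Ajwani, D., Gatterbauer, W., Riedewald, M., & Yang, X. (2020). Optimal algorithms for ranked enumeration of answers to full conjunctive queries. *PVLDB, 13*. arXiv:1911.05582.

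Tziavelis, N., Carmeli, N., Gatterbauer, W., Kimelfeld, B., & Riedewald, M. (2023). Efficient computation of quantiles over joins. In *PODS*. arXiv:2305.16525.

Valiant, L. G., Skyum, S., Berkowitz, S., & Rackoff, C. (1983). Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing, 12*.
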